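# How Close Is Close Enough: The Sharp Radius, Rate and Starting Noise of Come-Closer-Diffuse-Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are strong priors for inverse problems, but their reverse process is long. The Come-Closer-Diffuse-Faster (CCDF) scheme of Chung, Sim and Ye shortens it by starting from a noised initial estimate. Their guarantee assumes a score that is exact only for a point-mass prior. We prove contraction and shortcut theorems for the true score of a general, possibly nonconvex prior. Let $R$ be the radius around the ground truth within which nearest points in the support are unique, and let $\theta$ be the angle at which the measurements see the tangent cone. CCDF contracts from every initial estimate closer than $R\sin\theta$, for every non-expansive linear data consistency step. This radius is optimal, including the constant: at distance $R\sin\theta$, there are instances on which no algorithm can reduce the error. We also obtain the exact worst-case contraction rate and a noise term governed by intrinsic rather than ambient dimension. A lower bound matches the resulting error profile up to a logarithm, which identifies the shortest shortcut and the best starting noise. An extension covers problems with a continuum of solutions.

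## 1. Introduction

Diffusion models [1, 2, 3] generate data by removing Gaussian noise in many small steps. A trained model can be reused for inverse problems by following each step with a correction toward the measurements [2, 4]. The main cost is the number of steps.

CCDF [5] reduces this number by adding moderate noise to an initial estimate and running only the last $N'$ steps. Its authors prove that the reverse chain contracts exponentially, up to an error floor proportional to the ambient dimension $n$. They deduce that a short path reduces the initial squared error $\varepsilon_0$ to $\mu\varepsilon_0$. However, the proof takes the score to be that of the noising kernel around one clean image [5, Lemma A.1]. The associated denoiser is constant, so the analysis cannot detect how the geometry of the prior and the measurements determine success.

Later theory uses the true score under other restrictions. These include linear subspace priors [6], a restricted isometry condition on all secants [7], local log-concavity [8], and sparse priors with incoherent measurements [9]. Other analyses assume that errors propagate stably [10] or that the trajectory stays near the data manifold [11]. To our knowledge, none determines how close the initial estimate must be.

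We show that the answer is $R\sin\theta$. Inside this radius, the nonlinear stochastic chain contracts at the worst-case rate of linear problems with the same angle (Theorem 1). This gives an explicit shortcut path (Theorem 2). The radius, the rate and the dependence on the starting noise are sharp (Theorem 3). If the measurements do not identify the signal, CCDF approaches the set of solutions, and its displacement from the initial estimate is controlled (Theorem 4).

## 2. Background

### 2.1. Score-based Diffusion Models

Let $p_0$ be a probability measure on $\mathbb R^n$ with closed support $S$, and let $p_\sigma=p_0*\mathcal N(0,\sigma^2I)$. Tweedie's formula relates the true score to the posterior mean:
$$
D_\sigma(x):=x+\sigma^2\nabla\log p_\sigma(x)
=\frac{\int w\,e^{-\|x-w\|^2/2\sigma^2}\,p_0(dw)}{\int e^{-\|x-w\|^2/2\sigma^2}\,p_0(dw)} .
$$
At noise level $\sigma_i$ we use a denoiser $\hat D_i$ with $\sup_x\|\hat D_i(x)-D_{\sigma_i}(x)\|\le\eta_i$. We write $\Pi(u)$ for the nearest point of $S$ to $u$ when it is unique, and $B(w,s)$ for a closed ball.

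### 2.2. Discrete Forms of SDEs

For DDPM and DDIM, divide the $i$-th iterate by $\sqrt{\bar\alpha_i}$ and put $\sigma_i^2=(1-\bar\alpha_i)/\bar\alpha_i$. Then $\alpha_i=\bar\alpha_i/\bar\alpha_{i-1}=(1+\sigma_{i-1}^2)/(1+\sigma_i^2)$. The three samplers treated in [5] all become
$$
x'_{i-1}=\lambda_ix_i+h_i\hat D_i(x_i)+g_iz_i,\qquad h_i=1-\lambda_i, \tag{1}
$$
with independent $z_i\sim\mathcal N(0,I)$ and the following coefficients.

| | $\lambda_i$ | $g_i^2$ |
|---|---|---|
| SMLD | $\sigma_{i-1}^2/\sigma_i^2$ | $\sigma_i^2-\sigma_{i-1}^2$ |
| DDPM | $\sigma_{i-1}^2/\sigma_i^2$ | $\alpha_i(\sigma_i^2-\sigma_{i-1}^2)$ |
| DDIM | $\sigma_{i-1}/\sigma_i$ | $0$ |

As is customary, the last step only denoises, so $\lambda_1=g_1=0$. For $i\ge2$ we need only
$$
0\le\lambda_i\le1,\qquad 4\lambda_i^2\sigma_i^2+g_i^2\le4\sigma_{i-1}^2 . \tag{2}
$$
All three samplers satisfy (2) when $\sigma_{i-1}\le\sigma_i\le2\sigma_{i-1}$. For SMLD, the second inequality reads $(4\lambda_i-1)(\lambda_i-1)\le0$. Condition (2) also admits full denoising steps ($\lambda_i=g_i=0$) and Langevin correctors with prescribed step size ($\sigma_{i-1}=\sigma_i$, $g_i^2=2h_i\sigma_i^2$).

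## 3. Main Contribution

### 3.1. The CCDF Algorithm

Let $x^*\in S$ be the ground truth, let $\hat x$ be the initial estimate, and put $\varepsilon_0=\|\hat x-x^*\|^2$. CCDF draws $x_{N'}=\hat x+\sigma_{N'}z$ with $z\sim\mathcal N(0,I)$. For $i=N',\dots,1$ it applies (1), followed by
$$
x_{i-1}=Ax'_{i-1}+b+\zeta_i,\qquad \|A\|\le1,\qquad b=(I-A)(x^*+\nu). \tag{3}
$$
The fixed vector $\nu$ represents measurement error. For data $y=Wx^*+\nu'$, both the projection $A=I-W^\dagger W$ and the gradient step $A=I-tW^\top W$, with $0<t\le 2/\|W\|^2$, have this form with $\nu=W^\dagger\nu'$.

The optional terms $\zeta_i$ allow re-noised measurements as in [2, 4]. They are centered Gaussian vectors, independent of each other and of all other noise, with covariance at most $4\sigma_{i-1}^2(I-AA^\top)$ and with $\zeta_1=0$.

We call it the *projection case* if $A$ is an orthogonal projection and $\hat x=A\hat x+b$. We set $m=1$ in the projection case and $m=2$ otherwise.

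### 3.2. Sharp Convergence Principle of CCDF

Three quantities describe the problem.

**Radius.** Let $0<R<\infty$ be such that every $u$ with $\|u-x^*\|<R$ has a unique nearest point in $S$. The supremum of such $R$ is the local reach of $S$ at $x^*$ [12].

**Angle.** Let $T$ be the tangent cone of $S$ at $x^*$. Define $\theta\in[0,\pi/2]$, $\kappa$ and $r_*$ by
$$
\cos\theta=\sup\{\|Av\|:v\in T,\ \|v\|\le1\},\qquad \kappa=\sin^2\theta,\qquad r_*=R\sin\theta .
$$
We assume $\theta>0$. For $A=I-W^\dagger W$, this says only that $T\cap\ker W=\{0\}$.

**Complexity.** Let $H_i\ge1$ satisfy
$$
p_0\big(B(w,\sigma_i^2H_i/R)\big)\ge\exp\Big[-H_i\Big(1+\frac{\|w-x^*\|^2}{R^2}\Big)\Big]\qquad\text{for all }w\in S. \tag{4}
$$
Increasing $H_i$ preserves (4), and every compactly supported prior admits a finite $H_i$. For a $k$-dimensional prior, $H_i$ is typically $k$ times a logarithm (Section 4).

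All proofs are in the Supplementary Material. The key step is the following inequality, which holds for any closed set $S$.

**Lemma 1 (One step).** *Suppose $s=\|u-x^*\|/r_*<1$. If $m=1$, suppose also that $u-x^*\in\operatorname{range}A$. Put $G(s)=(1-s)(1-s/2)$. Then for every $\lambda\in[0,1]$,*
$$
\big\|A\big(\lambda u+(1-\lambda)\Pi(u)-x^*\big)\big\|\le\big[1-\kappa(1-\lambda^m)G(s)\big]^{1/m}\,\|u-x^*\| .
$$

To state the contraction theorem, define
$$
q_i=\max\Big\{\tfrac14,\ \big[1-\kappa(1-\lambda_i^m)\big]^{1/m}\Big\},\qquad
\delta_i=\sigma_i\sqrt{H_i}+\eta_i+\|\nu\| .
$$
The bound $\frac14$ plays no role for the three samplers above, since there $\lambda_i\ge\frac14$ for $i\ge2$. The perturbations $\delta_i$ accumulate according to
$$
E_{N'}=0,\qquad E_{i-1}=q_iE_i+h_i\delta_i\quad(2\le i\le N').
$$
Since $1-q_i\ge\kappa h_i/2$, we always have $E_j\le(2/\kappa)\max_i\delta_i$.

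**Theorem 1 (Contraction with the true score).** *For each $\Delta\in(0,1)$ there is a constant $M$, depending only on $\Delta$, with the following property. Suppose that*
$$
\sqrt{\varepsilon_0}\le(1-\Delta)\,r_*,\qquad \max_{1\le i\le N'}\max\{\delta_i,E_i\}\le r_*/M .
$$
*Then, with probability at least $1-3\sum_{i=1}^{N'}e^{-H_i}$,*
$$
\|x_0-x^*\|\le M\Big(\sqrt{\varepsilon_0}\prod_{i=2}^{N'}q_i+E_1+\delta_1\Big). \tag{5}
$$

The dimension $n$ does not appear. In particular, the forward noise, whose norm is about $\sigma_{N'}\sqrt n$, may be far larger than $R$.

A mean-square bound follows if $\hat D_1$ takes values in $B(x^*,L)$. In that case $\|x_0-x^*\|\le L+2\|\nu\|$ always holds, so the exceptional event contributes at most $3(L+2\|\nu\|)^2\sum_ie^{-H_i}$. Keeping the noise in the last step would add $g_1^2\operatorname{Tr}(A^\top A)$ to the mean-square error.

For the next two theorems, take $\eta_i=0$, $\nu=0$, and any of the three samplers with the geometric schedule $\sigma_i=\sigma_1\omega^{i-1}$, where $1<\omega\le2$. Then $q_i=q=\omega^{-\beta}$ for $i\ge2$ and some $\beta\in(0,2]$. As $\omega\to1$, the exponent $\beta$ tends to $2\kappa$ for SMLD and DDPM, and to $\kappa$ for DDIM. Let $H$ satisfy (4) at level $\sigma_1$, and hence at all levels. Define the error profile
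$$
\Psi_H(N')=\Big(\frac{\sigma_1}{\sigma_{N'}}\Big)^{2\beta}\big(\varepsilon_0+H\sigma_{N'}^2\big)+H\sigma_1^2 .
$$

**Theorem 2 (Shortcut path).** *Let $\sqrt{\varepsilon_0}\le(1-\Delta)r_*$ and $\beta\ne1$. There are constants $c>0$ and $C\ge1$, depending only on $\Delta$ and $\beta$, such that each conclusion below holds with probability at least $1-3N'e^{-H}$.*

*(a) If $H\sigma_{N'}^2\le c\,r_*^2$, then $\|x_0-x^*\|^2\le C\,\Psi_H(N')$.*

*(b) If $0<\mu\le1$ and $H\sigma_1^2\le c\,\varepsilon_0\,\mu^{\max\{1,1/\beta\}}$, then $\|x_0-x^*\|^2\le\mu\varepsilon_0$ for*
$$
N'=1+\Big\lceil\frac{\log(2C/\mu)}{2\log(1/q)}\Big\rceil .
$$

**Theorem 3 (Optimality).**

*(a) For every $R>0$ and $\theta\in(0,\pi/2]$, there is a problem with two possible ground truths. They share $p_0,A,b,\hat x$, and both have radius $R$, angle $\theta$ and $\sqrt{\varepsilon_0}=R\sin\theta$. Every algorithm has mean-square error at least $\varepsilon_0$ for one of them. Every algorithm also has squared error at least $\varepsilon_0$ with probability at least $1/2$ for one of them.*

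*(b) Let $0<\theta<\pi/2$, $m\in\{1,2\}$, $\varepsilon_0>0$, $n\ge2k\ge2$ and $R^2\ge k\sum_{i\le N}\sigma_i^2$. There is an instance with these parameters and a $k$-dimensional Gaussian prior, satisfying (4) with $H=k\log(3R^2/\sigma_1^2)$, such that for every $N'\le N$,*
$$
\Pr\Big(\|x_0-x^*\|^2\ge\frac{\cos^4\theta}{30}\,\Psi_k(N')\Big)\ge\frac1{12}.
$$

These results have two consequences.

**The shortest shortcut.** In Theorem 3(b), reaching error $\mu\varepsilon_0$ with probability above $11/12$ forces $\Psi_k(N')=O(\mu\varepsilon_0)$. Comparing the terms of $\Psi_k$ gives
$$
N'\ge\frac{\log(1/\mu)}{2\log(1/q)}-O(1),\qquad k\sigma_1^2=O\big(\varepsilon_0\mu^{\max\{1,1/\beta\}}\big),
$$
with constants independent of $\mu$, $\varepsilon_0$, $k$ and $n$. So the step count in Theorem 2(b) is optimal for CCDF up to an additive constant, and its hypothesis is necessary up to a logarithm. For a fixed target error $\mu\varepsilon_0$, the count decreases logarithmically as $\varepsilon_0$ decreases.

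**The best starting noise.** If $\beta<1$, the profile $\Psi_k$, viewed as a function of $\sigma_{N'}$, has its unique minimum at
$$
\sigma_{N'}^2=\frac{\beta}{1-\beta}\cdot\frac{\varepsilon_0}{k}.
$$
On the instance of Theorem 3(b), starting much higher is therefore less accurate as well as slower. This is consistent with the experiments in [5], where the best starting time is intermediate and grows with the degradation.

Finally, we allow many solutions. In the projection case, let $\mathcal L=x^*+\operatorname{range}A$ and $Z=S\cap\mathcal L$. Write $T_z$ for the tangent cone of $S$ at $z$.

**Theorem 4 (Non-unique solutions).** *In the projection case, replace $\|\cdot-x^*\|$ by $\operatorname{dist}(\cdot,Z)$ in the definitions of $R$, $H_i$ and $\varepsilon_0$. Let $\theta\in(0,\pi/2]$ now be any angle such that*
$$
\operatorname{dist}(u-z,T_z)\ge\|u-z\|\sin\theta \tag{6}
$$
*whenever $u\in\mathcal L$ and $z$ is a nearest point of $Z$ to $u$. Put $\kappa=\sin^2\theta$, use $m=2$ in $q_i$, and put*
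$$
r_*=\frac{R\sin\theta}{1+2\bar h},\qquad \bar h=\max_{2\le i\le N'}h_i .
$$
*Then Theorem 1 holds with $\operatorname{dist}(x_0,Z)$ on the left of (5). On the same event,*
$$
\|x_0-\hat x\|\le\frac M\kappa\Big(\sqrt{\varepsilon_0}+\sum_{i=1}^{N'}h_i\delta_i\Big).
$$

## 4. Examples

**Manifolds.** Suppose $p_0(B(w,s))\ge(s/L)^k$ for all $w\in S$ and $s\le L$. Then (4) holds with $H_i=\max\{1,k\log(LR/\sigma_i^2)\}$. This covers compact $C^2$ manifolds of dimension $k$ with density bounded below, where $R$ may be taken to be the reach. Theorem 1 applies whenever the measurements are injective on the tangent space at $x^*$, and $k$ generic measurements suffice. If the manifold instead meets $\mathcal L$ cleanly in a submanifold, then (6) holds with the smallest Friedrichs angle along $Z$.

**Convex supports.** Every $R$ is admissible, so every initial estimate is covered. Under the mass bound above, increasing $R$ changes $H_i$ only logarithmically.

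**Sparse and low-rank signals.** Let $S$ be the set of $k$-sparse vectors, or of matrices of rank at most $k$. Let $\gamma>0$ be the $k$-th largest magnitude, or singular value, of $x^*$. A perturbation of norm below $\gamma/\sqrt2$ cannot make the $k$-th and $(k+1)$-th values equal; for matrices this follows from Mirsky's inequality. Hence we may take $r_*=\gamma\sin\theta/\sqrt2$.

**Finite priors.** Here $T=\{0\}$, so $\kappa=1$ for every non-expansive $A$. We may take $R$ to be half the distance from $x^*$ to the nearest other atom, and $H_i=\max\{1,\log(1/p_{\min})\}$, where $p_{\min}$ is the smallest mass. A single atom, for which $R$ is arbitrary, is the setting of [5].

## 5. Discussion

The algorithm and the shortcut question come from [5]. Starting from a noised estimate goes back to SDEdit [13].

The closest recovery theory is that of Leong and Traonmilin [7]. They analyze deterministic full denoising steps under a restricted isometry condition on all secants, with applications to uniform measures on convex sets and to low-rank Gaussian mixtures. Theorem 1 needs a condition on one tangent cone only, covers stochastic samplers and general priors, and has an optimal radius. Their nonconvex result is global, as is the sparse recovery result of [9], and our local theorem does not imply either. The works [8, 14] give distributional guarantees, under local log-concavity and in terms of conditional mutual information respectively.

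Several ingredients have precedents. The view of a denoiser as an approximate projection appears in [7, 11, 15]. Condition (4) is a variant of the prior mass conditions of Bayesian nonparametrics [16]. Local linear convergence of alternating projections at angle-dependent rates is classical [17, 18], and Vu and Raich [19] give exact asymptotic rates and explicit convergence regions for projected gradient descent. We use two facts about reach from Federer [12]. Our contributions are the sharp inequality of Lemma 1, its dimension-free transfer to the stochastic chain, and the matching bounds for the shortcut.

### 5.1. Limitations

The constant $M$ is explicit but very large. The recursion (12) below is the better tool for numerical estimates. Optimality is meant in the worst case for given $R$ and $\theta$. We do not claim it for the dependence on $\nu$ and $\eta_i$, or for Theorem 4.

We assume a uniform bound on the denoiser error, although the proof uses it only at the visited points. The results do not cover points of zero local reach. They concern reconstruction and not posterior sampling, which is intractable in general under cryptographic assumptions [20]. We report no numerical experiments.

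## 6. Conclusion

With the true score, the shortcut of CCDF works whenever the initial error is below $R\sin\theta$ and the noise levels are small on the intrinsic scale. No method can guarantee a larger radius in terms of $R$ and $\theta$. Within this radius, the measurement angle fixes the number of reverse steps, and the initial error per intrinsic dimension sets the scale of the starting noise.

## References

[1] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[2] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[4] J. Choi, S. Kim, Y. Jeong, Y. Gwon, S. Yoon. ILVR: Conditioning method for denoising diffusion probabilistic models. ICCV, 2021.

[5] H. Chung, B. Sim, J. C. Ye. Come-Closer-Diffuse-Faster: Accelerating conditional diffusion models for inverse problems through stochastic contraction. CVPR, 2022. arXiv:2112.05146.

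[6] L. Rout, A. Parulekar, C. Caramanis, S. Shakkottai. A theoretical justification for image inpainting using denoising diffusion probabilistic models. arXiv:2302.01217.

[7] O. Leong, Y. Traonmilin. A recovery theory for diffusion priors: Deterministic analysis of the implicit prior algorithm. arXiv:2509.20511.

[8] Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324.

[9] I. Lee, X. Xu, Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

[10] A. Shtanchaev, A. Ilina, Y. Janati, A. Asadulaev, M. Takac, E. Moulines. Sparse scheduled diffusion guidance for inverse problems. arXiv:2603.07860.

[11] R. Zhang, J. Zhang, G. Zardini, S. Amin, A. Ozdaglar. Denoising as projection: Constrained optimization with gradient-guided diffusion. arXiv:2608.29507.

[12] H. Federer. Curvature measures. Trans. Amer. Math. Soc. 93:418–491, 1959.

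[13] C. Meng et al. SDEdit: Image synthesis and editing with stochastic differential equations. arXiv:2108.01073.

[14] A. Aghapour, E. Bayraktar, A. Cohen. Conditional diffusion under linear constraints: Langevin mixing and information-theoretic guarantees. arXiv:2605.05387.

[15] Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating flow matching ODE dynamics with respect to data geometries and denoisers. arXiv:2412.18730.

[16] S. Ghosal, J. K. Ghosh, A. W. van der Vaart. Convergence rates of posterior distributions. Ann. Statist. 28:500–531, 2000.

[17] A. S. Lewis, J. Malick. Alternating projections on manifolds. Math. Oper. Res. 33:216–234, 2008.

[18] A. S. Lewis, D. R. Luke, J. Malick. Local linear convergence for alternating and averaged nonconvex projections. Found. Comput. Math. 9:485–513, 2009.

[19] T. Vu, R. Raich. On asymptotic linear convergence of projected gradient descent for constrained least squares. IEEE Trans. Signal Process. 70, 2022.

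[20] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

---

# Supplementary Material

## A. Mathematical Preliminaries

We use two facts about a closed set $S$, from [12, Theorem 4.8(6) and (12)].

**(F1)** Let $w\in S$ and $\tau=\sup\{t:\Pi(w+tv)=w\}$. If $0<\tau<\infty$, then $w+\tau v$ is not in the interior of the set of points having a unique nearest point in $S$.

**(F2)** Suppose nearest points are unique in the open ball of radius $R$ about $z\in S$. Then $T_z$ is a closed convex cone, and $\Pi(z+v)=z$ for every $v$ in its polar cone with $\|v\|<R$.

By (F2), $\langle v,w-z\rangle\le\|w-z\|^2/(2R)$ for all $w\in S$ and all unit polar vectors $v$. Moreau's decomposition then gives
$$
\operatorname{dist}(w-z,T_z)\le\frac{\|w-z\|^2}{2R}\qquad(w\in S). \tag{7}
$$

**Lemma A.1.** *Let $0\in S$, and suppose nearest points are unique in the open ball of radius $R$ about $0$. Let $r=\|u\|<R$, $w=\Pi(u)$ and $\ell=\|w\|$. Define $\psi\in[0,\pi/4)$ by $\sin2\psi=r/R$.*

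*(a) For all $w'\in S$, $\ \|u-w'\|^2\ge\|u-w\|^2+(1-r/R)\|w'-w\|^2$.*

*(b) If $w\ne0$, some nonzero $v\in T_0$ satisfies $\angle(v,w)\le\psi$.*

*(c) If $w\ne0$, then $\chi:=\angle(u,w)<\pi/2$ and $\ell\le r\cos(\chi-\psi)/\cos\psi$.*

*Proof.* If $u=w$, then (a) and (c) are immediate. Part (b) follows from (7), because $\ell=r\le2R\sin\psi$.

Otherwise put $d=\|u-w\|$ and $\hat n=(u-w)/d$. Choose $t>d$ so that $o=w+t\hat n$ has norm $R$. By (F1) and continuity, $\operatorname{dist}(o,S)=t$. Hence $t\le R$, and
$$
2t\langle\hat n,w'-w\rangle\le\|w'-w\|^2\qquad(w'\in S).
$$
It follows that $\|u-w'\|^2-d^2\ge(1-d/t)\|w'-w\|^2$. Since $t-d=\|o-u\|\ge R-r$, this proves (a).

The ray leaves the ball at $o$, so $\langle o,\hat n\rangle>0$. Thus $\ell^2=\|o-t\hat n\|^2<R^2+t^2\le R(R+t)$. Expanding $\|o\|^2=R^2$ gives
$$
\langle w,\hat n\rangle+\frac{\ell^2}{2R}=\frac{(R-t)\big(R(R+t)-\ell^2\big)}{2tR}\ge0 .
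$$
Since $\ell^2<2R^2$, we may write $\ell=2R\sin\psi_0$ with $\psi_0\in[0,\pi/4)$. Then $\langle w,\hat n\rangle\ge-\ell\sin\psi_0$, and so
$$
r^2\ge\ell^2-2d\ell\sin\psi_0+d^2\ge\ell^2\cos^2\psi_0=R^2\sin^22\psi_0 .
$$
Therefore $\psi_0\le\psi$. Now (7) gives $\operatorname{dist}(w,T_0)\le\ell\sin\psi$, which proves (b).

For (c), the inequality $d\le r$ gives $2\langle u,w\rangle\ge\ell^2>0$, so $\chi<\pi/2$. The vector $u-w$ has component $r\cos\chi-\ell$ along $w$ and an orthogonal component of length $r\sin\chi$. Its angle with $w$ is at most $\pi/2+\psi$. Hence $\ell-r\cos\chi\le r\sin\chi\tan\psi$, which is (c). ∎

The next lemma is uniform in $u$. We will therefore be able to apply it to points that depend on the noise.

**Lemma A.2.** *Let $Z\subset S$ be nonempty and closed, and suppose nearest points in $S$ are unique at distance less than $R$ from $Z$. Let $0<c\le1$, $H\ge1$ and $\varrho=\sigma\sqrt H\le cR/100$. Suppose that*
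$$
p_0\big(B(w,\varrho^2/R)\big)\ge e^{-HV(w)}\quad(w\in S),\qquad V(w)=1+\operatorname{dist}(w,Z)^2/R^2 .
$$
*Let $\xi$ be a centered Gaussian vector with covariance at most $4\sigma^2I$. Then, with probability at least $1-3e^{-H}$,*
$$
\|D_\sigma(u+\xi)-\Pi(u)\|\le250\varrho/c\qquad\text{for all $u$ with }\operatorname{dist}(u,Z)\le(1-c)R .
$$

*Proof.* Put $s=\varrho^2/R\le\varrho/100$. Take a maximal set $\{w_j\}\subset S$ with pairwise distances greater than $2s$. Partition $S$ into its Voronoi cells $S_j$, breaking ties by index. Then
$$
S\cap B(w_j,s)\subset S_j\subset B(w_j,2s).
$$
With $V_j=V(w_j)$, we get $p_0(S_j)\ge e^{-HV_j}$, and hence $\sum_je^{-HV_j}\le1$. Let $\bar w_j$ be the mean of $p_0$ conditioned on $S_j$. Consider three events:

1. $\langle\xi,w_l-w_j\rangle\le2\varrho\|w_l-w_j\|\sqrt{2(1+V_j+V_l)}$ for all $j,l$.
2. $\langle\xi,\bar w_j-w_j\rangle\ge-\varrho^2\sqrt{2(1+V_j)}$ for all $j$.
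3. $\sum_l\int_{S_l}e^{\langle\xi,w-w_l\rangle/\sigma^2}p_0(dw)\le e^{2H}$.

Each fails with probability at most $e^{-H}$. For the first two, use the Gaussian tail bound and $\sum_je^{-HV_j}\le1$. For the third, use Markov's inequality, since the sum has expectation at most $e^{8s^2/\sigma^2}\le e^H$. Assume that all three events hold.

Fix $u$. Let $w_*=\Pi(u)\in S_j$ and $d=\|u-w_*\|<R$. Then $\operatorname{dist}(w_j,Z)\le3R$, so $V_j\le10$. The posterior at $u+\xi$ is proportional to $f\,dp_0$, where
$$
\sigma^2\log f(w)=-\tfrac12\big(\|u-w\|^2-d^2\big)+\langle\xi,w-w_j\rangle .
$$
On $S_j$ we have $\|u-w\|^2-d^2\le8ds+16s^2\le9\varrho^2$. Jensen's inequality and event 2 give
$$
\int f\,dp_0\ge e^{-(10+4.5+\sqrt{22})H}\ge e^{-20H}.
$$

Now let $w\in S_l$ satisfy $y:=\|w-w_*\|\ge t_0:=240\varrho/c$. Then $L:=\|w_l-w_j\|\le2y$, and
$$
1+V_j+V_l\le12+(3+L/R)^2\le(5+L/R)^2 .
$$
Event 1 therefore gives
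$$
\langle\xi,w_l-w_j\rangle\le30\varrho y+12\varrho y^2/R\le cy^2/4 .
$$
Lemma A.1(a), centered at a nearest point of $Z$ to $u$, gives $\|u-w\|^2-d^2\ge cy^2$. Hence
$$
f(w)\le e^{-cy^2/4\sigma^2}\,e^{\langle\xi,w-w_l\rangle/\sigma^2}.
$$
By event 3, for $t\ge t_0$ the posterior mass of $\{\|w-w_*\|\ge t\}$ is at most $e^{22H-ct^2/4\sigma^2}\le e^{-ct^2/8\sigma^2}$. Integrating this tail gives
$$
\|D_\sigma(u+\xi)-w_*\|\le t_0+\sigma\sqrt{2\pi/c}\le250\varrho/c .\qquad∎
$$

The last lemma turns the nonlinear contraction into a linear one without losing any rate.

**Lemma A.3.** *Let $m\in\{1,2\}$ and $q\in[\frac14,1]$. Put*
$$
F(s)=s\big[1-(1-q^m)G(s)\big]^{1/m},\qquad \Phi(s)=\frac{s}{(1-s)^{32}} .
$$
*Then $\Phi(F(s))\le q\,\Phi(s)$ for $0\le s<1$.*

*Proof.* Let $s>0$ and $a=1-q^m$. Since $1-G(s)=s(3-s)/2\le s(2-s)$ and $q^m\ge1/16$,
$$
\Big(\frac{F(s)}{qs}\Big)^m=1+\frac{a(1-G(s))}{q^m}\le1+16as(2-s).
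$$
Also $s-F(s)\ge saG(s)/m$. By Bernoulli's inequality,
$$
\Big(\frac{1-F(s)}{1-s}\Big)^{32m}\ge\Big(1+\frac{as(2-s)}{2m}\Big)^{32m}\ge1+16as(2-s).
$$
Comparing the two displays proves the claim. ∎

## B. Proof of Lemma 1

Translate so that $x^*=0$, and use the notation of Lemma A.1. Put $h=1-\lambda$ and $y=\lambda u+hw$. Since $\kappa G(s)\le1$, we are done whenever $\|Ay\|\le\lambda r$. In particular, we may assume $Aw\ne0$.

We have $\sin2\psi=s\sin\theta$, so $2\psi<\theta$. Define
$$
g=\frac{\sin(\theta-2\psi)\sin(\theta-\psi)}{\cos\psi}=1-\frac{\cos(\theta-2\psi)\cos(\theta-\psi)}{\cos\psi}. \tag{8}
$$
The function $\sqrt{1-\kappa s^2}-s\cos\theta$ is concave in $s$. It equals $1$ at $s=0$ and $0$ at $s=1$. Hence
$$
\sin(\theta-2\psi)=\sin\theta\big(\sqrt{1-\kappa s^2}-s\cos\theta\big)\ge(1-s)\sin\theta . \tag{9}
$$
Moreover, $\tan\psi=\sin2\psi/(1+\cos2\psi)\le s\sin\theta/(1+\cos\theta)$. This gives
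$$
\frac{\sin(\theta-\psi)}{\cos\psi}=\sin\theta-\cos\theta\tan\psi\ge(1-s/2)\sin\theta .
$$
Therefore $g\ge\kappa G(s)$, and it suffices to prove
$$
\|Ay\|^m\le r^m\big[1-(1-\lambda^m)g\big].
$$

### B.1. General non-expansive maps

Choose a unit vector $a_0$ with $\|Ay\|=\langle a_0,Ay\rangle$. Append one coordinate to $A^\top a_0$ to obtain a unit vector $a\in\mathbb R^{n+1}$. Then $\langle a,y\rangle=\|Ay\|$, and $\angle(a,v)\ge\theta$ for all nonzero $v\in T$. By Lemma A.1(b) and the triangle inequality for angles,
$$
\varphi:=\angle(a,w)\ge\theta-\psi>\psi .
$$
If $\varphi\ge\pi/2$, then $\|Ay\|\le\lambda r$. So assume $\varphi<\pi/2$. Put
$$
\varphi'=\varphi-\psi,\qquad \chi'=\chi-\psi,\qquad t=\sin\varphi'\tan\psi .
$$
Then $\cos\varphi/\cos\psi=\cos\varphi'-t>0$. Using $\angle(a,u)\ge|\varphi-\chi|$ and Lemma A.1(c), we obtain
$$
\begin{aligned}
\|Ay\|/r&\le\lambda\cos(\varphi'-\chi')+h\cos\chi'\,(\cos\varphi'-t)\\
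&=\cos\chi'\,(\cos\varphi'-ht)+\lambda\sin\chi'\sin\varphi' .
\end{aligned}
$$
Apply Cauchy–Schwarz, and then use $0\le t\le\cos\varphi'$ and $2h-h^2=1-\lambda^2$:
$$
\begin{aligned}
\|Ay\|^2/r^2&\le(\cos\varphi'-ht)^2+\lambda^2\sin^2\varphi'\\
&\le1-(1-\lambda^2)\big(\sin^2\varphi'+t\cos\varphi'\big)\\
&=1-(1-\lambda^2)\frac{\sin(\varphi-\psi)\sin\varphi}{\cos\psi}\ \le\ 1-(1-\lambda^2)g .
\end{aligned}
$$

### B.2. Orthogonal projections

Put $a=Aw/\|Aw\|$. Since $a=A^\top a$, the argument above gives $\varphi=\angle(a,w)\ge\theta-\psi$. This is the smallest angle between $w$ and a vector in $\operatorname{range}A$. Since $u\in\operatorname{range}A$, we have $\chi\ge\varphi$. Lemma A.1(c) and (8) give
$$
\|Aw\|=\ell\cos\varphi\le r\,\frac{\cos(\theta-2\psi)\cos(\theta-\psi)}{\cos\psi}=r(1-g).
$$
Hence $\|Ay\|\le\lambda r+hr(1-g)=r(1-hg)$. ∎

## C. Proof of Theorem 1

We write $Z=\{x^*\}$, so that the argument can be reused in Section F. The function $\Phi$ of Lemma A.3 is convex, with $\Phi(0)=0$ and $\Phi'\ge1$. Set
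$$
C_\Delta=1000/\Delta,\qquad K=\Phi'(1-\Delta/4),\qquad M=4KC_\Delta/\Delta .
$$

**Removing the Gaussian part.** Define
$$
\xi_{N'}=\sigma_{N'}z,\qquad \xi_{i-1}=A(\lambda_i\xi_i+g_iz_i)+\zeta_i .
$$
These vectors are centered Gaussian, and $\xi_0=0$. By (2) and downward induction, for $i\ge2$,
$$
\operatorname{Cov}(\xi_{i-1})\preceq4\sigma_{i-1}^2AA^\top+4\sigma_{i-1}^2(I-AA^\top)=4\sigma_{i-1}^2I .
$$
Put $u_i=x_i-\nu-\xi_i$. Then $u_{N'}=\hat x-\nu$, and (1) and (3) give
$$
u_{i-1}=x^*+A\big(\lambda_iu_i+h_i(\hat D_i(x_i)-\nu)-x^*\big). \tag{10}
$$
In the projection case, $u_i-x^*\in\operatorname{range}A$ for every $i$.

Apply Lemma A.2 to each $\xi_i$ with $c=\Delta/4$. This is allowed because $\sigma_i\sqrt{H_i}\le R/M\le cR/100$. We work on the intersection of the resulting events, which has the stated probability.

**One perturbed step.** Put $r_i=\operatorname{dist}(u_i,Z)$ and $s_i=r_i/r_*$. Suppose $s_i\le1-\Delta/2$. Since $\|\nu\|\le\Delta r_*/4$, both $u_i$ and $u_i+\nu$ are within $(1-c)R$ of $Z$. Let $w$ and $w'$ be their nearest points in $S$. Lemma A.1(a) and the minimality of $w'$ give
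$$
c\|w'-w\|^2\le\|u_i-w'\|^2-\|u_i-w\|^2\le2\langle\nu,w'-w\rangle .
$$
Hence $\|w'-w\|\le2\|\nu\|/c$. Together with Lemma A.2 at the point $u_i+\nu$, this yields
$$
\|\hat D_i(x_i)-\nu-\Pi(u_i)\|\le\eta_i+\frac{250\sigma_i\sqrt{H_i}}{c}+\Big(1+\frac2c\Big)\|\nu\|\le C_\Delta\delta_i . \tag{11}
$$
Let $F_i$ be the function of Lemma A.3 with $q=q_i$. By (10), (11) and Lemma 1,
$$
s_{i-1}\le F_i(s_i)+C_\Delta h_i\delta_i/r_* . \tag{12}
$$
The right side is at most $1-\Delta/2+C_\Delta/M\le1-\Delta/4$. On $[0,1-\Delta/4]$ the function $\Phi$ is $K$-Lipschitz, so Lemma A.3 gives
$$
\Phi(s_{i-1})\le q_i\Phi(s_i)+KC_\Delta h_i\delta_i/r_* . \tag{13}
$$

**Induction.** We claim that for $j=N',\dots,1$,
$$
s_j\le1-\frac\Delta2,\qquad \Phi(s_j)\le\Phi(s_{N'})\prod_{i=j+1}^{N'}q_i+\frac{KC_\Delta E_j}{r_*}. \tag{14}
$$
The claim holds at $j=N'$, because $s_{N'}\le1-3\Delta/4$. Suppose it holds at some $j\ge2$. Then (13) gives the second inequality at $j-1$. Since $E_{j-1}\le r_*/M$ and $\Phi'\ge1$, it follows that
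$$
\Phi(s_{j-1})\le\Phi(1-3\Delta/4)+\Delta/4\le\Phi(1-\Delta/2).
$$
This gives the first inequality at $j-1$.

**The last step.** Since $s\le\Phi(s)\le Ks$ on $[0,1-\Delta/4]$, inequality (14) implies
$$
r_1\le K\big(\sqrt{\varepsilon_0}+\|\nu\|\big)\prod_{i=2}^{N'}q_i+KC_\Delta E_1 .
$$
The point $\Pi(u_1)$ is within $2r_1$ of a nearest point of $Z$ to $u_1$. Also $x_0=u_0+\nu$ and $\lambda_1=0$. Thus (10) and (11) give
$$
\operatorname{dist}(x_0,Z)\le2r_1+C_\Delta\delta_1+\|\nu\| .
$$
Finally, $\|\nu\|\le\delta_1$ and $M\ge\max\{2KC_\Delta,\ 2K+C_\Delta+1\}$, which proves (5). ∎

## D. Proof of Theorem 2

Put $J=\sigma_{N'}/\sigma_1$, so that $\prod_{i=2}^{N'}q_i=J^{-\beta}$. Here $\delta_i=\sigma_i\sqrt H$. For $i\ge2$ the step size is a constant $h$, with
$$
h\le1-\omega^{-2}\le2(1-\omega^{-1})\le2\log\omega .
$$

**(a)** For every $j$ we have $E_j\le h\sqrt H\sum_{i\le N'}\sigma_i\le2\sigma_{N'}\sqrt H$. So Theorem 1 applies as soon as
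$$
H\sigma_{N'}^2\le r_*^2/(4M^2). \tag{15}
$$
Furthermore,
$$
E_1=h\omega\,\sigma_1\sqrt H\sum_{l=0}^{N'-2}\omega^{(1-\beta)l}\le\sigma_1\sqrt H\cdot
\begin{cases}4J^{1-\beta}/(1-\beta),&\beta<1,\\[2pt] 2+4/(\beta-1),&\beta>1.\end{cases}
$$
Here we summed the geometric series and used $\omega^t-1\ge t\log\omega$. Since $\sigma_1J^{1-\beta}=J^{-\beta}\sigma_{N'}$, squaring (5) gives $\|x_0-x^*\|^2\le C\Psi_H(N')$ under (15).

**(b)** The choice of $N'$ gives
$$
(2C/\mu)^{1/(2\beta)}\le J\le2(2C/\mu)^{1/(2\beta)} .
$$
The lower bound gives $CJ^{-2\beta}\varepsilon_0\le\mu\varepsilon_0/2$. The upper bound and the hypothesis on $\sigma_1$ give
$$
H\sigma_{N'}^2\le C'c\,\varepsilon_0,\qquad H\sigma_1^2\big(1+J^{2(1-\beta)}\big)\le C'c\,\mu\varepsilon_0,
$$
where $C'$ depends only on $\Delta$ and $\beta$. Recall that $\varepsilon_0\le r_*^2$. For small enough $c$, condition (15) therefore holds and $C\Psi_H(N')\le\mu\varepsilon_0$. ∎

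## E. Proof of Theorem 3

### E.1. The radius

Let $p_0$ be uniform on the circle of radius $R$ about the origin of $\mathbb R^2$, and let $A$ project onto the first coordinate. Put
$$
x^\pm=(\pm R\sin\theta,\ R\cos\theta),\qquad \hat x=b=(0,\ R\cos\theta).
$$
Only the origin has more than one nearest point, so the radius at $x^\pm$ is $R$. The unit tangents at $x^\pm$ have first coordinate of magnitude $\cos\theta$, so the angle is $\theta$. Also $b=(I-A)x^\pm$ and $\|\hat x-x^\pm\|=R\sin\theta$.

An algorithm receives the same input in both cases, so its output $X$ has the same law. We have
$$
\tfrac12\big(\|X-x^+\|^2+\|X-x^-\|^2\big)=\|X-\hat x\|^2+\varepsilon_0\ge\varepsilon_0 .
$$
Taking expectations proves the first assertion. The display also shows that at least one of the two squared errors is always at least $\varepsilon_0$, which proves the second.

### E.2. The error profile

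**The instance.** Take orthonormal vectors $a_1,a_1',\dots,a_k,a_k'$. Let $P$ be the orthogonal projection onto
$$
T=\operatorname{span}\{a_j\cos\theta+a_j'\sin\theta:\ 1\le j\le k\}.
$$
Let $p_0=\mathcal N(0,(R^2/k)P)$ and $x^*=0$. Then $S=T$, and $D_{\sigma_i}=\gamma_iP$ with $\gamma_i=(1+k\sigma_i^2/R^2)^{-1}$. The hypothesis on $R$ gives $\prod_{i\le N}\gamma_i\ge e^{-1}$.

For $w\in T$ and $s\le R$, symmetry of the ball and an inscribed cube give
$$
p_0(B(w,s))\ge e^{-k\|w\|^2/2R^2}\,p_0(B(0,s))\ge e^{-k\|w\|^2/2R^2}\Big(\frac{s}{3R}\Big)^k .
$$
Taking $s=\sigma_1^2/R$ verifies (4) with the stated $H$.

Let $\lambda$ and $h$ be the common coefficients for $i\ge2$, and put $U=\lambda I+hP$. Define $v_j=a_j$ if $m=1$, and $v_j=Ua_j/\|Ua_j\|$ if $m=2$. In both cases the $v_j$ are orthonormal, and
$$
\langle Ua_j,v_j\rangle=q,\qquad\langle a_j,v_j\rangle\ge0,\qquad\langle Pa_j,v_j\rangle\ge\cos^2\theta .
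$$
Set $A=\sum_jv_ja_j^\top$, $b=0$, $\zeta_i=0$ and $\hat x=\sqrt{\varepsilon_0}\,v_1$. Then $\|A\|=1$ and $\|Av\|=\|v\|\cos\theta$ on $T$. For $m=1$ we are in the projection case.

**The recursion.** With $U_i=\lambda_iI+h_i\gamma_iP$, the chain satisfies
$$
\langle x_{i-1},v_j\rangle=\langle U_ia_j,v_j\rangle\langle x_i,v_j\rangle+g_i\langle a_j,z_i\rangle\qquad(i<N').
$$
At $i=N'$ there is one further independent centered term, coming from the forward noise orthogonal to $v_j$. The coefficient $\langle U_ia_j,v_j\rangle$ is at least $\gamma_iq$ for $i\ge2$, and at least $\gamma_1\cos^2\theta$ for $i=1$.

Thus $Y_i=\sum_j\mathbb E\langle x_i,v_j\rangle^2$ satisfies
$$
Y_{N'}=\varepsilon_0+k\sigma_{N'}^2,\qquad Y_{i-1}\ge\gamma_i^2\big(q^2Y_i+kg_i^2\big)\ \ (i\ge2),\qquad Y_0\ge\gamma_1^2\cos^4\theta\;Y_1 .
$$
All three samplers have $q\ge\lambda$ and $\lambda^2\sigma_i^2+g_i^2\ge\sigma_{i-1}^2$. For DDPM, the latter follows from $\alpha_i\ge\lambda$. Iterating once without the noise terms and once with them gives
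$$
\mathbb E\|x_0\|^2\ge e^{-2}\cos^4\theta\,\max\big\{q^{2(N'-1)}(\varepsilon_0+k\sigma_{N'}^2),\ k\sigma_1^2\big\}\ge\frac{\cos^4\theta}{2e^2}\,\Psi_k(N').
$$
The vector $x_0$ is Gaussian, so $\mathbb E\|x_0\|^4\le3(\mathbb E\|x_0\|^2)^2$. By the Paley–Zygmund inequality, $\|x_0\|^2\ge\frac12\mathbb E\|x_0\|^2$ with probability at least $1/12$. Since $4e^2<30$, the claim follows. ∎

## F. Proof of Theorem 4

**One step.** Let $u\in\mathcal L$ satisfy $r=\operatorname{dist}(u,Z)<r_*$, and let $z$ be a nearest point of $Z$ to $u$. Since $z-x^*\in\operatorname{range}A$, we have $x^*+A(y-x^*)=z+A(y-z)$ for all $y$. Translate so that $z=0$, and use the notation of Section B, with $s=r/(R\sin\theta)$ and $h\le\bar h$. We show that $y=\lambda u+hw$ satisfies
$$
\|y\|^2\le r^2\big[1-\kappa(1-\lambda^2)G(r/r_*)\big]. \tag{16}
$$

This is clear if $w=0$. Otherwise (6) and Lemma A.1(b) give $\chi\ge\theta-\psi$. By Lemma A.1(c) and (8),
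$$
\ell\cos\chi\le r(1-g)\le r\big(1-\kappa G(s)\big).
$$
By Lemma A.1(c), (9) and $\tan\psi\le s\sin\theta$,
$$
\frac{\ell^2}{r^2}\le\frac{\cos^2(\theta-2\psi)}{\cos^2\psi}\le1-\kappa(1-s)^2+\kappa s^2\le1-\kappa\big(G(s)-s\big).
$$
Substitute these bounds into $\|y\|^2=\lambda^2r^2+2\lambda hr\ell\cos\chi+h^2\ell^2$. Using $h^2\le h(1-\lambda^2)$, we get
$$
\|y\|^2/r^2\le1-\kappa(1-\lambda^2)\big(G(s)-hs\big).
$$
Since $G'\le-\frac12$ on $[0,1]$, we have $G(s)-hs\ge G((1+2\bar h)s)=G(r/r_*)$. This proves (16).

Now $\operatorname{dist}(Ay,Z)\le\|y\|$, so (16) replaces Lemma 1 in the derivation of (12), with $m=2$. That is the only use of Lemma 1 in Section C, and it is needed only for $i\ge2$. Section C therefore gives the bound on $\operatorname{dist}(x_0,Z)$.

**Displacement.** Sum (13) over $i=2,\dots,N'$ and use $1-q_i\ge\kappa h_i/2$. This gives
$$
\frac\kappa2\sum_{i=1}^{N'}h_ir_i\le Kr_{N'}+KC_\Delta\sum_{i=2}^{N'}h_i\delta_i .
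$$
Because $u_i\in\mathcal L$, equation (10) reads $u_{i-1}-u_i=h_iA(\hat D_i(x_i)-\nu-u_i)$. By (11) and $\|\Pi(u_i)-u_i\|\le r_i$, we get
$$
\|u_{i-1}-u_i\|\le h_i(r_i+C_\Delta\delta_i).
$$
Finally, $x_0-\hat x=u_0-u_{N'}$ and $r_{N'}\le\sqrt{\varepsilon_0}+h_1\delta_1$. Summing the increments and using $M\ge2K+2KC_\Delta+C_\Delta$ proves the displacement bound. ∎
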